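# Topological Densification Below the Connectivity Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological regularizer of Hofer et al. (2020) pushes the death-times of $b$-sized samples from a class towards a value $\beta$. Its existing theory only uses that death-times stay below $\beta$, gives relative bounds, and leaves open why penalizing *short* death-times helps. We analyze the two-sided penalty that is actually used. For every probability measure on a Euclidean space, a small expected penalty forces mass concentration along all directions, at scales far below $\beta$. This yields absolute, dimension-free error bounds for linear classifiers, and it fails for the one-sided penalty. We find the worst case asymptotically, including the constant. We also show that the smallest expected penalty in $\mathbb R^d$ has order $1/d$ for $b\le 3$ and order $d^{-3/2+1/(2b-2)}$ for $b\ge4$.

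## 1. Introduction

When labeled data is scarce, a network can be regularized by shaping its internal representations. Write the network as

$$\gamma\circ\varphi:\mathcal X\to\{1,\dots,K\},\tag{1}$$

with a feature extractor $\varphi:\mathcal X\to\mathbb R^d$ and a linear classifier $\gamma$. Hofer et al. (2020) draw $b$ instances of one class, compute the 0-dimensional persistent homology of their representations, and penalize $|s-\beta|$ for every death-time $s$. This improves test accuracy on small training sets.

Their explanation is a concentration theorem. If all death-times are likely to be below $\beta$, then the mass within distance $\beta,2\beta,\dots$ of a reference set is bounded below in terms of the mass of that set. They point out three gaps. The bound is relative to an unknown mass. It needs a margin of at least $\beta$. And it would hold equally for a penalty on long death-times alone, although the two-sided penalty works better in practice.

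This work makes three **contributions**. First, we prove that the two-sided penalty concentrates every linear projection of a class at a scale far below $\beta$. The resulting error bound is absolute, and the one-sided penalty admits no such bound. Second, we show that the inequality is sharp in its dependence on the penalty and in the smallest margin it covers. Third, we determine what the regularizer can achieve: the order of its minimum in every dimension, a clustering property of all near-optimal measures, and, in high dimension, the exact number of training points on which it can vanish.

### 1.1. Related work

Persistent homology has been used to regularize decision boundaries (Chen et al., 2019) and autoencoders (Moor et al., 2020). The penalty studied here is due to Hofer et al. (2019), who bound the size of a zero-penalty set by a packing number exponential in $d$. Their analysis and that of Hofer et al. (2020) use counting and packing arguments. *Ours uses the inner product, which is what connects death-times to a linear classifier.*

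Other losses are minimized when each class collapses to a point (Papyan et al., 2020; Graf et al., 2021), and small within-class variance gives error bounds (Galanti et al., 2022). Luthra et al. (2025; 2026) show that the variance along the directions between class means is what matters most. Hall et al. (2005) show that samples from weakly dependent high-dimensional distributions are nearly equidistant. *We start from death-times alone, assume nothing about the measure, and obtain concentration in all directions without collapse.*

Several ideas come from coding theory and discrete geometry. Positivity of the third moment of inner products goes back to Schoenberg (1942) and underlies the cubic bounds for spherical codes (Delsarte et al., 1977; Levenshtein, 1992). The trace argument for $b=3$ follows Rosenfeld (1991) and Polyanskii (2017). Rankin (1955) and Balla (2023) bound nearly orthogonal spherical codes by $2d$ and $(2+o(1))d$. One step in the proof of Theorem 5 is a standard argument about two distant parts of a graph, as in Jiang et al. (2021). Our examples are built from codes of Kasami (1966) type and from Reed–Solomon codes; we claim no novelty for these codes.

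### 1.2. Notation & Learning setup

The norm $|\cdot|$ is Euclidean, $B(z,r)$ is a closed ball, and $s_\pm=\max(\pm s,0)$. For class $k$, let $Q_k$ be the law of $\varphi(X)$ given that class, and let $D_k=\gamma^{-1}(\{k\})$ be its decision region. Ties are broken by index, so $D_k$ is convex. The *generalization error* is the probability of misclassifying a fresh instance.

Fix $b\ge2$ and $\beta>0$. The death-times $\dagger(z_1,\dots,z_b)$ are the $b-1$ edge lengths of a minimum spanning tree (MST). Repeated points contribute the death-time $0$. Constants $C,C_0,C_1$ are absolute, while $c_b,C_b>0$ depend only on $b$. All proofs are in the supplementary material.

## 2. Densification below the connectivity scale

Let $Q$ be a Borel probability measure on $\mathbb R^d$, such as one of the $Q_k$. Two questions guide the analysis: *(I) What does a small penalty force on $Q$? (II) How small can the penalty be, and for which $Q$?*

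### 2.1. Directional densification

**Definition 1.** For i.i.d. $Z_1,\dots,Z_b\sim Q$, the *penalty* of $Q$ is the mean relative deviation of a death-time,

$$\ell(Q)=\frac1{(b-1)\beta}\;\mathbb E\sum_{s\in\dagger(Z_1,\dots,Z_b)}|s-\beta| .$$

A linear classifier only sees half-spaces, so we restrict Lévy's concentration function to them.

**Definition 2.** For $t>0$, let

$$\alpha_Q(t)=\sup\Big\{Q\big(\langle w,z\rangle\ge a+t\beta\big):\ |w|=1,\ a\in\mathbb R,\ Q\big(\langle w,z\rangle\le a\big)\ge\tfrac12\Big\}.$$

**Two-sidedness yields directional concentration.** We sketch the argument for $\beta=1$.

*Observation 1:* Every nearest-neighbor distance is a death-time. A small penalty therefore makes pairs at distance noticeably below $1$ rare. Long pairs are controlled much more weakly, since an MST can avoid them.

*Observation 2:* For i.i.d. bounded vectors, $\mathbb E\langle X,Y\rangle^3=|\mathbb E X^{\otimes3}|^2\ge0$. After centering, long pairs correspond roughly to negative inner products and short pairs to positive ones. In the third moment, the short pairs thus bound the long ones.

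*Observation 3:* If two parts of $Q$ are separated by a slab of width $t$, the mean squared distance between them exceeds the average of those within them by at least $t^2$. This requires long pairs across the slab or short pairs within a part, and both are now penalized.

Define

$$\varepsilon_b(\ell,t)=\frac4t\sqrt{\frac{\ell}{b}}+C_0^{\,b}\,\frac{\ell}{t^{\,6-8/b}} .\tag{2}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $d\ge1$, $b\ge2$, $t\in(0,1]$ and all probability measures $Q$ on $\mathbb R^d$,*

$$\alpha_Q(t)\le\varepsilon_b\big(\ell(Q),t\big).$$

### 2.2. Ramifications of Theorem 1

**Generalization.** The next result uses the same kind of margin assumption as Hofer et al. (2020). The margin may now be a small fraction of $\beta$, and part (b) involves no reference mass.

**Corollary 1.** *Let $K\ge2$, $t\in(0,1]$ and $\varepsilon=(K-1)\max_k\varepsilon_b(\ell(Q_k),t)$.*

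*(a) If $Q_k\{z:B(z,t\beta)\subset D_k\}\ge\frac12$ for all $k$, the generalization error is at most $\varepsilon$.*

*(b) Fix $\varphi$ and $\delta\in(0,1)$, and draw $n\ge Ct^{-2}\log(2K/\delta)$ independent points from each $Q_k$. With probability at least $1-\delta$, every linear classifier with $B(z,2t\beta)\subset D_k$ for all $k$ and all sampled $z$ of class $k$ has generalization error at most $\varepsilon$.*

**The role of short death-times.** Let $Q$ be uniform on two balls of radius $0.01\beta$ whose centers are $0.95\beta$ apart. All death-times are below $\beta$. So $Q$ is $(b,1)$-connected in the sense of Hofer et al. (2020), and its one-sided penalty is zero. Yet $\alpha_Q(t)=\frac12$ for all $t\le0.9$. Connectivity alone therefore implies no version of Theorem 1.

**Quantification of concentration.** For fixed $t$ and small $\ell$, the first term of Eq. (2) dominates. The second term fixes the smallest useful margin, which has order $\beta\ell^{\,b/(6b-8)}$. Both terms are needed.

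**Theorem 2.** *Let $Q$ range over probability measures in all dimensions.*

*(a) Fix $b\ge2$ and $0<t\le1/\sqrt2$. As $\lambda\to0$,*

$$\sup_{\ell(Q)\le\lambda}\alpha_Q(t)=(1+o(1))\sqrt{\frac{2\lambda}{b\,\big(1-\sqrt{1-2t^2}\big)}}\,.$$

*(b) Fix $b\ge4$. For every small $t$, some $Q$ has $\alpha_Q(t)=\frac12$ and $\ell(Q)\le C_b\,t^{6-8/b}\log^{b+2}(1/t)$. Hence the exponent $6-8/b$ cannot be lowered.*

*(c) The factor $C_0^b$ in Eq. (2) cannot be replaced by $e^{o(b)}$.*

This answers Question (I):

> *When the two-sided penalty is small, the points of a class stay about $\beta$ apart, but every linear projection of the class is close to constant.*

### 2.3. Limitations

*First*, like the connectivity hypothesis of Hofer et al. (2020), $\ell(Q_k)$ is a population quantity. Theorem 1 and Corollary 1(a) hold however $\varphi$ was trained, but we do not prove that training makes $\ell(Q_k)$ small. Corollary 1(b) requires a sample independent of $\varphi$.

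*Second*, we have not optimized $C_0$. The bounds identify a mechanism and its rates, and are not numerically useful at $b=16$, $d=128$.

*Third*, Theorem 1 is only informative for small $\ell(Q)$, and the dimension limits how small this can be. This leads to Question (II).

### 2.4. Regularization

Every Gaussian measure on $\mathbb R^d$ has penalty at least $c_bd^{-1/2}$ (§S6). The uniform measure on the vertices of a regular simplex of edge $\beta$ does better, with penalty at most $b/(2d+2)$. It has the optimal order only for $b\le3$. Put

$$\theta_2=\theta_3=1,\qquad\theta_b=\frac32-\frac1{2(b-1)}\quad(b\ge4).$$

**Theorem 3.** *For all $b\ge2$ and $d\ge1$,*

$$c_b\,d^{-\theta_b}\le\inf_{Q\text{ on }\mathbb R^d}\ell(Q)\le C_b\,d^{-\theta_b}.$$

The exponent jumps from $1$ to $4/3$ at $b=4$ and then increases to $3/2$. For $b\ge4$, the optimal order is attained by the uniform measure on an error-correcting code with about $d^{\theta_b}$ words. Every near-optimal measure must place this much mass around most of its points.

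**Theorem 4.** *Let $b\ge4$ and $\Lambda,\epsilon>0$. There is $c\in(0,1)$ such that, for all large $d$, every $Q$ on $\mathbb R^d$ with $\ell(Q)\le\Lambda d^{-\theta_b}$ satisfies*

$$Q\big\{z:\ Q\big(B(z,(1-c)\beta)\big)\ge c\,d^{-\theta_b}\big\}\ge1-\epsilon .$$

Consequently, balls of radius $(1-c)\beta$ around $O(d^{\theta_b})$ random points cover an expected mass of at least $1-2\epsilon$. The uniform measure on a sphere of radius $\beta/\sqrt2$ needs exponentially many.

On a finite training set, the penalty can be zero.

**Theorem 5.** *Let $b\ge3$, $d\ge(b-2)^2+3$ and $n\ge b$. There are $n$ points in $\mathbb R^d$ such that any $b$ of them have all death-times equal to $\beta$ if and only if $n\le2d$. For $n=2d$, they are the vertices of a regular cross-polytope.*

## 3. Discussion

The penalty on short death-times has a precise function. Together with the inner product, it controls the long distances that an MST never sees, and this concentrates all linear projections. It does so while preventing collapse. The proof of Theorem 3 shows that, for small $\ell(Q)$, the covariance $\Sigma$ of $Q$ on a set of mass at least $\frac12$ has effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\ge c_b\,\ell(Q)^{-1/\theta_b}$.

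Theorems 3 and 5 also show that a zero training penalty never carries over exactly to unseen data. Two questions remain open: when training achieves a small population penalty, and what replaces Theorem 3 when $b$ grows with $d$.

---

# Supplementary Material

By scaling, $\beta=1$. We write $\ell=\ell(Q)$ and may assume it is finite. The symbol $\lesssim$ hides a factor depending only on $b$, and $\mathbb E_{\nu\mu}$ is integration against $\nu\otimes\mu$.

## S1. From death-times to pairwise distances

Define

$$u(x,y)=1-|x-y|^2,\qquad v=u_-,\qquad\eta(x)=\mathbb E\Big|\min_{2\le j\le b}|x-Z_j|-1\Big|,$$

and the *core* $\Omega=\{x:Q(B(x,2))>\frac12\}$. For a probability measure $\mu$ on $\Omega$, let

$$\kappa(x)=\int_0^\infty\mu\big(v(x,\cdot)>s\big)^{b-1}ds .$$

This is the expected minimum of $v(x,Y)$ over $b-1$ independent draws $Y\sim\mu$.

**Lemma S1.** *(i) We have $\int\eta\,dQ\le2\ell$, $Q(\Omega)\ge1-2^b\ell$ and $\operatorname{diam}\Omega\le4$.*

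*(ii) If $E\subset\Omega$, $Q(E)\ge a>0$ and $\mu=Q(\cdot\mid E)$, then for $x\in E$,*

$$\int u_+(x,y)\,d\mu(y)\le\frac{2\eta(x)}a,\qquad\kappa(x)\le\frac{5\eta(x)}{a^{b-1}} .$$

*Proof.* (i) The shortest MST edge at a vertex has the length of its nearest-neighbor distance. Each edge has two ends, so $b\int\eta\,dQ\le2(b-1)\ell$. For $x\notin\Omega$, all of $Z_2,\dots,Z_b$ miss $B(x,2)$ with probability at least $2^{1-b}$, so $\eta(x)\ge2^{1-b}$. Markov's inequality gives the bound on $Q(\Omega)$. Any two balls of mass above $\frac12$ intersect, which bounds the diameter.

(ii) On $\Omega^2$ we have $u_+\le2(1-|x-y|)_+$ and $v\le5(|x-y|-1)_+$. Now use $\mu\le Q/a$ and, for the first bound, $|x-Z_2|\ge\min_j|x-Z_j|$. ∎

Let $\mu$ be a probability measure on $\Omega$ with mean $m$ and covariance $\Sigma$. Norms $\|\cdot\|_p$ refer to $\mu$ or $\mu\otimes\mu$. With $\bar u(x)=\int u(x,y)\,d\mu(y)$, expanding the square gives

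$$u=g+h,\qquad g(x,y)=2\langle x-m,y-m\rangle,\qquad h(x,y)=\bar u(x)+\bar u(y)-\mathbb E_{\mu\mu}u .\tag{S1}$$

Since $g$ integrates to zero in each variable, $g$ and $h$ are orthogonal in $L^2$.

**Lemma S2.** *With $\tau=\min(15,64^{b-1}\kappa)$, we have $\|v\|_3\le12\|u_+\|_3+10\|\tau\|_3$.*

*Proof.* Since $\mathbb E_{\mu\mu}g^3=8\,|\int(x-m)^{\otimes3}d\mu|^2\ge0$, we have $\|g_-\|_3\le\|g_+\|_3$. By Eq. (S1),

$$\|v\|_3\le\|g_-\|_3+\|h\|_3\le\|u_+\|_3+2\|h\|_3\le\|u_+\|_3+6\|\bar u\|_3 .$$

Next, $\mu(v(x,\cdot)>\tau(x))\le1/64$ for $x\in\Omega$. If $\tau(x)=15$, this holds because $v\le15$. Otherwise it follows from $s\,\mu(v(x,\cdot)>s)^{b-1}\le\kappa(x)$ by letting $s\downarrow\tau(x)$. Splitting $v$ at $\tau(x)$ and applying Hölder's inequality gives

$$|\bar u(x)|\le\|u_+(x,\cdot)\|_3+\tau(x)+\tfrac1{16}\|v(x,\cdot)\|_3 .$$

Hence $\|v\|_3\le7\|u_+\|_3+6\|\tau\|_3+\frac38\|v\|_3$, and we rearrange. ∎

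**Lemma S3.** *Let $\nu$ be a probability measure on $\Omega$ with $\int\kappa\,d\nu\le A$ and $\mathbb E_{\nu\mu}v^3\le T$. Then*

$$\mathbb E_{\nu\mu}v\le2\big(A^2T^{b-2}\big)^{\frac1{3b-4}},\qquad\mathbb E_{\nu\mu}v^2\le3\big(A\,T^{2b-3}\big)^{\frac1{3b-4}} .$$

*Proof.* By continuity, assume $A,T>0$. Let $F(s)=(\nu\otimes\mu)(v>s)$. Then $\int_0^\infty3s^2F\le T$, and Jensen's inequality gives $\int_0^\infty F^{b-1}\le A$. For $s_0=(T^{b-1}/A)^{1/(3b-4)}$, Hölder's inequality yields

$$\int_0^{s_0}F\le s_0^{\frac{b-2}{b-1}}A^{\frac1{b-1}}=\frac T{s_0^2}.$$

Splitting the integrals at $s_0$, we get $\int_0^\infty F\le\frac43T/s_0^2$ and $\int_0^\infty2sF\le\frac83T/s_0$. These imply the two claims. ∎

Suppose $\ell\le2^{-b-2}$, so that $Q(\Omega)\ge\frac34$, and take $\mu=Q(\cdot\mid\Omega)$. We have $u_+^3\le u_+$ and $\tau^3\le225\cdot64^{b-1}\kappa$. Lemmas S1 and S2 therefore give, for an absolute $C_1\ge1$,

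$$\mathbb E_{\mu\mu}u_+\le8\ell,\qquad\int\kappa\,d\mu\le C_1^b\ell,\qquad\mathbb E_{\mu\mu}v^3\le C_1^b\ell .\tag{S2}$$

## S2. Concentration – Proof of Theorem 1

We may assume $\varepsilon_b(\ell,t)<1$. Since $6-8/b\ge2$, this gives $\ell\le C_0^{-b}t^2$. For large $C_0$, Eq. (S2) then holds with $\mu=Q(\cdot\mid\Omega)$.

**Lemma S4.** *In this setting, let $\nu'\le4\mu$ be a probability measure with mean $m'$. For every unit vector $w$,*

$$Q\big(\langle w,z-m'\rangle\ge t\big)\le\varepsilon_b(\ell,t).$$

*Proof.* Let $H=\{z\in\Omega:\langle w,z-m'\rangle\ge t\}$ and $p=Q(H)$. The mass in question is at most $p+2^b\ell$, so assume $p>0$. Put $\nu=Q(\cdot\mid H)$, and note that $\nu\le\mu/p$.

**Part I.** The mean $m_\nu$ of $\nu$ is at distance at least $t$ from $m'$. Integrating $u$ against $(\nu-\nu')^{\otimes2}$ gives

$$2t^2\le2|m_\nu-m'|^2=\mathbb E_{\nu\nu}u-2\mathbb E_{\nu\nu'}u+\mathbb E_{\nu'\nu'}u\le\mathbb E_{\nu\nu}u_++8\mathbb E_{\nu\mu}v+16\mathbb E_{\mu\mu}u_+ .$$

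By Eq. (S2), Lemma S3 applies with $A=T=C_1^b\ell/p$. As $\ell\le1$ and $b/(3b-4)\le1$, we obtain

$$\mathbb E_{\nu\nu}u_+\ge2t^2-144\big(C_1^b\ell/p\big)^{\frac b{3b-4}} .\tag{S3}$$

**Part II.** Let $p_*=\min(p,1/b)$. Mark each $Z_i$ that falls in $H$ independently with probability $p_*/p$. The $\binom b2$ events "exactly $Z_i$ and $Z_j$ are marked" are disjoint, and each has probability $p_*^2(1-p_*)^{b-2}$. Given such an event, $Z_i,Z_j$ are i.i.d. with law $\nu$.

The smallest pairwise distance is a death-time. Hence the sum in Definition 1 is at least $(1-|Z_i-Z_j|)_+=1-\sqrt{1-u_+(Z_i,Z_j)}$. By Jensen's inequality,

$$\ell\ge\frac b2\,p_*^2(1-p_*)^{b-2}\Big(1-\sqrt{1-\mathbb E_{\nu\nu}u_+}\Big).\tag{S4}$$

**Part III.** If $p\le144^3C_1^b\ell/t^{6-8/b}$, the claim holds for large $C_0$. Otherwise Eq. (S3) gives $\mathbb E_{\nu\nu}u_+\ge t^2$. Since $(1-p_*)^{b-2}\ge1/e$, Eq. (S4) then gives $\ell\ge b\,p_*^2t^2/(4e)$. The case $p_*=1/b$ would contradict $\ell\le C_0^{-b}t^2$. Thus $p=p_*\le\frac4t\sqrt{\ell/b}$. ∎

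*Proof of Theorem 1.* Let $M=\{\langle w,z\rangle\le a\}$ have mass at least $\frac12$. Then $Q(M\cap\Omega)\ge\frac14$, so $\nu'=Q(\cdot\mid M\cap\Omega)$ satisfies $\nu'\le4\mu$ and $\langle w,m'\rangle\le a$. Apply Lemma S4. ∎

## S3. Generalization – Proof of Corollary 1

In both parts $D_k$ is nonempty, so its complement is a union of at most $K-1$ half-spaces. It suffices to bound the $Q_k$-mass of each by $\varepsilon_b(\ell(Q_k),t)$, which we may assume is below $1$.

(a) Let the half-space have closure $\{\langle w,z\rangle\ge a\}$ with $|w|=1$. If $B(z,t)\subset D_k$, then $\langle w,z\rangle\le a-t$. So Theorem 1 applies.

(b) Let $\Omega$ be the core of $Q_k$ and $m$ the mean of $\mu=Q_k(\cdot\mid\Omega)$. For the sample $z_1,\dots,z_n$, the vectors $(z_i-m)\mathbf 1_\Omega(z_i)$ are independent, centered and of norm at most $4$. Their average has expected norm at most $4/\sqrt n$. By McDiarmid's inequality, its norm is at most $t/2$, except with probability $\delta/(2K)$. Since $Q_k(\Omega)\ge\frac34$, Hoeffding's inequality shows that at least $n/2$ points lie in $\Omega$, with the same exception.

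On these events, the mean $\hat m$ of the sample points in $\Omega$ satisfies $|\hat m-m|\le t$. For every classifier as in the statement, convexity gives $B(\hat m,2t)\subset D_k$, hence $B(m,t)\subset D_k$. Lemma S4 with $\nu'=\mu$ and a union bound over $k$ finish the proof. ∎

## S4. Measures with small penalty

**Lemma S5.** *Let $\rho(s)$ be the probability that the graph joining $Z_i,Z_j$ whenever $|Z_i-Z_j|\le1+s$ is disconnected. Let $\delta(s)=\sup_{x\in\operatorname{supp}Q}Q(|x-\cdot|>1+s)$. Then*

$$\ell\le\frac b2\,\mathbb E(1-|Z_1-Z_2|)_++\int_0^\infty\rho(s)\,ds,\qquad\rho(s)\le2^b\delta(s)^{b-1}.$$

*Proof.* Bound the contribution of death-times below $1$ by the sum over all pairs. Bound every other death-time by the largest one, which exceeds $1+s$ with probability $\rho(s)$.

If the graph is disconnected, some bipartition of the indices has all crossing distances above $1+s$. For each of the fewer than $2^b$ bipartitions, fix a spanning tree of crossing pairs. Integrating out one leaf at a time shows that all its edges exceed $1+s$ with probability at most $\delta(s)^{b-1}$. ∎

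**Lemma S6.** *Let $b\ge4$, let $j\ge2$ be even and put $r=2^j$.*

*(i) Some measure on $\mathbb R^{r^{b-1}}$ has $\ell\lesssim r^{-(3b-4)/2}$.*

*(ii) Some measure $Q$ has $\ell\lesssim j^{b-1}r^{-(3b-4)/2}$ and $\alpha_Q(t_j)=\frac12$, where $t_j^2=j^{-1}r^{-b/2}$.*

*Proof.* **Part I: the code.** Let $q=r^{(b-2)/2}$, a power of two with $q\ge r$. Let $G=\mathbb F_2^j$ and fix a surjective additive map $\pi:\mathbb F_q\to G$. For $x\in\mathbb F_{q^2}$ write $\bar x=x^q$. For $(a,y,\xi)\in\mathbb F_q\times\mathbb F_{q^2}\times G$, define the word

$$f(x)=\pi(ax\bar x+y\bar x+\bar yx)+\xi,\qquad x\in\mathbb F_{q^2}.$$

It depends additively on $(a,y,\xi)$. For every $k:G\to\mathbb R$ with sum zero,

$$\frac1{q^2}\sum_xk(f(x))=\sigma\,k(\zeta),\qquad(\sigma,\zeta)=\begin{cases}(-1/q,\ \xi+\pi(y\bar y/a)),&a\ne0,\\(0,\ \xi),&a=0,\ y\ne0,\\(1,\ \xi),&a=y=0.\end{cases}\tag{S5}$$

In the first case, $f(x)=\pi(ax'\bar{x}')+\zeta$ with $x'=x+y/a$. The norm $x'\bar x'$ takes the value $0$ once and every other value of $\mathbb F_q$ exactly $q+1$ times. The sum is therefore $k(\zeta)-(q+1)k(\zeta)$. In the second case $y\bar x+\bar yx$ is equidistributed on $\mathbb F_q$, and in the third $f$ is constant.

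For uniform parameters, $\zeta$ is uniform and independent of $\sigma$. Moreover, $\Pr(\sigma\ne-1/q)=1/q$ and $\Pr(\sigma=1)=q^{-3}$.

**Part II: the embedding.** On $G$, let $F_0=\mathbf 1_{\{0\}}$ and $F_1=\frac1{j-1}\mathbf 1_{\{0,e_1,\dots,e_j\}}$. Their averages are $\bar F_0=\frac1r$ and $\bar F_1=\frac{j+1}{(j-1)r}$.

Let $T$ be convolution with $F_1$ on the zero-sum subspace of $\mathbb R^G$. It is symmetric, with eigenvalues $\frac{j+1-2i}{j-1}\in[-1,1]$ for $1\le i\le j$. With $\psi(\xi)=\mathbf 1_{\{\xi\}}-\frac1r$, put

$$\psi_+(\xi)=(\psi(\xi),0),\qquad\psi_-(\xi)=\big(T\psi(\xi),\sqrt{I-T^2}\,\psi(\xi)\big).$$

The inner product of two such vectors, at $\xi$ and $\xi'$, is $F_i(\xi+\xi')-\bar F_i$. Here $i=0$ for equal signs and $i=1$ for opposite signs. Define

$$\Phi_\pm(f)=\Big(\tfrac1q\big(\psi_\pm(f(x))\big)_{x\in\mathbb F_{q^2}},\ \pm\tfrac\omega2\Big),\qquad\omega^2=\frac{2(\bar F_1-\bar F_0)}q=\frac4{(j-1)qr}.$$

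Let $\Delta=2-\frac2r-\frac2{qr}\in[1,2]$. Apply Eq. (S5) to $f+f'$. The squared distance between images of $f$ and $f'$, minus $\Delta$, equals

$$\frac{2\bar F_i}q-2\sigma\big(F_i(\zeta)-\bar F_i\big)=\begin{cases}2F_i(\zeta)/q,&\sigma=-1/q,\\2\bar F_i/q,&\sigma=0,\\2(1+1/q)\bar F_i-2F_i(\zeta),&\sigma=1.\end{cases}\tag{S6}$$

**Part III: the penalty.** Choose the parameters of $f$ uniformly. For (i), let $Q$ be the law of $\Phi_+(f)/\sqrt\Delta$ and put $J=1$. For (ii), also choose the sign uniformly and put $J=j+1$.

The relevant $F_i$ take values in $[0,1]$ and have at most $J$ nonzero values. By Eq. (S6), a distance is below $1$ with probability at most $J/(rq^3)$. The same equation gives:

- $\delta(s)\le J/r+1/q\le2J/r$ for all $s\ge0$;
- $\delta(s)\le q^{-3}$ for $s\ge1/q$;
- $\delta(s)=0$ for $s\ge2$.

Since $rq^3=qr^{b-1}=r^{(3b-4)/2}$, Lemma S5 yields

$$\ell\lesssim\frac J{rq^3}+\frac{J^{b-1}}{qr^{b-1}}+q^{-3(b-1)}\lesssim J^{b-1}r^{-(3b-4)/2}.$$

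In (i), the support has affine dimension at most $rq^2=r^{b-1}$. In (ii), the last coordinate takes two equally likely values at distance $\omega/\sqrt\Delta\ge t_j$. ∎

## S5. Sharpness – Proof of Theorem 2

*Ad (a).* For the upper bound, let $\ell\le\lambda$ and use the notation of Lemma S4. The term $2^b\ell$ is $o(\sqrt\lambda)$, and so is $p$ if $p\le\lambda^{3/4}$. Otherwise Eq. (S3) gives $\mathbb E_{\nu\nu}u_+\ge2t^2-o(1)$, uniformly in $Q$. By Lemma S4, $p=o(1)$, so $p_*=p$. Eq. (S4) now gives the claimed bound.

For the lower bound, take orthonormal vectors $e_0,\dots,e_{2n}$ and $p\le\frac12$. Spread mass $1-p$ evenly over the points $e_i/\sqrt2$ with $1\le i\le n$. Spread mass $p$ evenly over the points $te_0+\sqrt{1/2-t^2}\,e_i$ with $n<i\le2n$.

Points with distinct indices are at distance $1$, except within the second group, where the distance is $\sqrt{1-2t^2}$. Thus $\alpha_Q(t)\ge p$, and by Lemma S5,

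$$\ell\le\frac b2\Big(p^2\big(1-\sqrt{1-2t^2}\big)+\frac1n\Big).$$

Let $n\to\infty$.

*Ad (b).* Use Lemma S6(ii) with the largest even $j$ such that $t_j\ge t$. Then $t_j\lesssim t$ and $j\lesssim\log(1/t)$. Finally, $r^{-(3b-4)/2}=(jt_j^2)^{3-4/b}\le j^3t_j^{6-8/b}$.

*Ad (c).* Let $q$ be a large power of two. For a uniform polynomial $f$ of degree at most $6$ over $\mathbb F_q$, let $Q$ be the law of

$$z_f=\frac1{\sqrt{2(q-6)}}\big(\mathbf 1_{\{f(x)\}}\big)_{x\in\mathbb F_q}\in\mathbb R^{q^2}.$$

Distinct points have distances in $[1,2]$. The distance is $1$ exactly when $f-f'$ lies in the set $S$ of nonzero polynomials with six distinct roots in $\mathbb F_q$. This set has density $(q-1)\binom q6q^{-7}\to1/720$.

A nontrivial additive character of the polynomial space has the form $\chi\circ L$, with $\chi$ a nontrivial character of $\mathbb F_q$ and $L\ne0$ linear. Write elements of $S$ as $a\prod_i(x-a_i)$. The average of $\chi\circ L$ over $a\ne0$ is $-1/(q-1)$, unless $L(\prod_i(x-a_i))=0$. The last expression is a nonzero polynomial of degree at most $6$ in the $a_i$. By the Schwartz–Zippel lemma, it vanishes on an $O(1/q)$ fraction of tuples. So all nontrivial Fourier coefficients of $\mathbf 1_S$ are $O(1/q)$.

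By Fourier inversion and Parseval's identity, the normalized convolution $\mathbf 1_S*\mathbf 1_S*\mathbf 1_S$ is uniformly $720^{-3}+o(1)$. Hence two fresh samples link any two given support points by a path of unit steps with probability at least an absolute $c>0$. Using $k=\lfloor(b-2)/2\rfloor$ disjoint pairs of samples, we get $\rho(0)\le b(1-c)^k$.

For large $b$, let $q$ be the largest power of two with $q^7\le(1-c)^{-k}$. Then $q$ is exponential in $b$, and Lemma S5 gives $\ell\le2bq^{-7}$.

Let $w$ be supported on the block $x=0$, with equally many entries $q^{-1/2}$ and $-q^{-1/2}$. Then $\langle w,z_f\rangle=\pm(2q(q-6))^{-1/2}$ with equal probabilities, so $\alpha_Q(1/q)=\frac12$. If Theorem 1 held with $A_b$ in place of $C_0^b$, then $t=1/q$ would give $\frac12\le o(1)+2bA_b/q$. Thus $A_b\ge q/(8b)$ for large $b$. ∎

## S6. The smallest penalty – Proofs of Theorems 3 and 4

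For a Gaussian measure, $|Z_1-Z_2|$ is a $\chi_d$ variable times an independent factor, and $\log\chi_d$ has density $O(\sqrt d)$. With probability at least $\frac12$, all pairwise distances therefore differ from $1$ by at least $c_bd^{-1/2}$. This proves the remark that opens §2.4.

For a general $Q$, let $\mu$ be a probability measure on $\Omega$ with $\mathbb E_{\mu\mu}u_+\le\frac12$. Then $2\operatorname{tr}\Sigma=1-\mathbb E_{\mu\mu}u\in[\frac12,16]$. By Cauchy–Schwarz and the orthogonality in Eq. (S1),

$$\frac1{4d}\le4\operatorname{tr}\Sigma^2=\|g\|_2^2\le\|u\|_2^2\le\mathbb E_{\mu\mu}u_++\mathbb E_{\mu\mu}v^2 .\tag{S7}$$

*Proof of Theorem 3.* **Upper bounds.** For $b\le3$, Lemma S5 applied to the regular simplex gives $\ell\le b/(2d+2)$. For $b\ge4$, use Lemma S6(i) with the largest even $j$ such that $r^{b-1}\le d$, and note that $\theta_b=\frac{3b-4}{2b-2}$. The finitely many smaller $d$ are covered by a point mass, which has $\ell=1$.

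**Lower bound for $b\ne3$.** We may assume that $\ell$ is small in terms of $b$. Take $\mu=Q(\cdot\mid\Omega)$. Eq. (S2) and Lemma S3 give

$$\mathbb E_{\mu\mu}v^2\lesssim\ell^{(2b-2)/(3b-4)}=\ell^{1/\theta_b}.$$

By Eq. (S7), $1/d\lesssim\operatorname{tr}\Sigma^2\lesssim\ell^{1/\theta_b}$.

**Lower bound for $b=3$.** For small $\ell$, the set $E=\{x\in\Omega:\eta(x)\le8\ell\}$ has mass at least $\frac12$. Take $\mu=Q(\cdot\mid E)$ and $\Gamma=\|g\|_2^2$. By Lemma S1, every $x\in E$ satisfies

$$\int u_+(x,y)\,d\mu(y)\lesssim\ell,\qquad\kappa(x)\lesssim\ell .\tag{S8}$$

In view of Eq. (S7), it suffices to show $\Gamma\lesssim\ell$.

We first bound $h$. Splitting the tail integral at $s>0$ gives

$$\int v(x,y)\,d\mu(y)\le\sqrt{s\,\kappa(x)}+\frac{\|v(x,\cdot)\|_2^2}{2s}.$$

Optimizing over $s$ and using Eq. (S8), we get $|\bar u(x)|^3\lesssim\ell^3+\ell\|v(x,\cdot)\|_2^2$. Since $\|h\|_2\le3\|\bar u\|_3$ and $\|v\|_2^2\le\Gamma+\|h\|_2^2$, it follows that $\|h\|_2^3\lesssim\ell^3+\ell\Gamma+\ell\|h\|_2^2$. Young's inequality absorbs the last term, so

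$$\|h\|_2^3\lesssim\ell^3+\ell\Gamma .\tag{S9}$$

Let $\mathsf U,\mathsf V,\mathsf G,\mathsf H$ be the self-adjoint Hilbert–Schmidt operators on $L^2(\mu)$ with kernels $u_+,v,g,h$. Put $\mathsf W=\mathsf U-\mathsf H$, so that $\mathsf V=\mathsf W-\mathsf G$. As $v\ge0$,

$$0\le\operatorname{tr}\mathsf V^3=\operatorname{tr}\mathsf W^3-3\operatorname{tr}\mathsf W^2\mathsf G+3\operatorname{tr}\mathsf W\mathsf G^2-\operatorname{tr}\mathsf G^3 .$$

Here $\operatorname{tr}\mathsf W^2\mathsf G\ge0$ because $\mathsf G\succeq0$. Also $\operatorname{tr}\mathsf H\mathsf G^2=0$, because $\mathsf G\mathbf 1=0$ and $h$ is a sum of functions of one variable.

Eq. (S8) and Schur's test give $\|\mathsf U\|_{\rm op}\lesssim\ell$, and also $\|\mathsf U\|_{\rm HS}^2\le\mathbb E_{\mu\mu}u_+\lesssim\ell$. The triangle inequality for the Schatten 3-norm then gives $\operatorname{tr}\mathsf W^3\lesssim\ell^2+\|h\|_2^3$. With Eq. (S9), we obtain $\operatorname{tr}\mathsf G^3\lesssim\ell^2+\ell\Gamma$. Since $\operatorname{tr}\mathsf G\le16$,

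$$\Gamma^2=(\operatorname{tr}\mathsf G^2)^2\le\operatorname{tr}\mathsf G\cdot\operatorname{tr}\mathsf G^3\lesssim\ell^2+\ell\Gamma .$$

Hence $\Gamma\lesssim\ell$. ∎

*Proof of Theorem 4.* Put $\lambda=\Lambda d^{-\theta_b}$. Here $\lesssim$ may depend on $b,\Lambda,\epsilon$, but not on $c$ or $d$.

Suppose the points $x$ with $Q(B(x,1-c))<cd^{-\theta_b}$ have mass above $\epsilon$. Let $E$ consist of those that lie in $\Omega$ and have $\eta(x)\le8\lambda/\epsilon$. By Lemma S1, $Q(E)\ge\epsilon/2$ for large $d$. For $\mu=Q(\cdot\mid E)$, the same lemma gives $\mathbb E_{\mu\mu}u_+\lesssim\lambda$ and $\kappa\lesssim\lambda$ on $E$.

Pairs at distance above $1-c$ have $u_+\le2c$. Hence

$$\mathbb E_{\mu\mu}u_+^3\le4c^2\,\mathbb E_{\mu\mu}u_++2cd^{-\theta_b}/\epsilon\lesssim c\lambda .$$

Lemma S2 gives $\mathbb E_{\mu\mu}v^3\lesssim c\lambda+\lambda^3\lesssim c\lambda$ for large $d$. By Lemma S3 and Eq. (S7),

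$$d^{-1}\lesssim d^{-\theta_b}+c^{\frac{2b-3}{3b-4}}\,d^{-1}.$$

Since $\theta_b>1$, this is false for small $c$ and large $d$. ∎

## S7. Training sets – Proof of Theorem 5

In a regular cross-polytope of edge $1$, each vertex is at distance $1$ from all others except its antipode. Any $b\ge3$ vertices are therefore connected by unit edges. This settles existence for $n\le2d$.

Conversely, let $z_1,\dots,z_n$ have the stated property, with $n\ge2d$. Nearest-neighbor distances are death-times. So all distances are at least $1$, and each point is farther than $1$ from at most $b-2$ others.

Write $U=(u(z_i,z_j))_{ij}=I-V$. Then $V$ is symmetric and nonnegative, has zero diagonal, and has at most $b-2$ nonzero entries per row. Moreover,

$$y^\top Uy=2\Big|\sum_iy_iz_i\Big|^2\ge0\qquad\text{for }y\perp\mathbf 1 .\tag{S10}$$

Let $a_i$ be the Euclidean norm of row $i$ of $V$, and let $s_i\ge a_i$ be its sum.

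**Part I: $a_i\le1$.** Otherwise the nonnegative vector $x=a_ie_i+Ve_i$ satisfies $x^\top Ux\le2a_i^2(1-a_i)<0$. At most $1+(b-2)^2$ indices are within two steps of $i$ in the graph of $V$. At least $d+2$ indices remain, and they support an affine dependence $y\ne0$ of the points.

Let $y'$ be the vector of absolute values of $y$. Then $y'^\top Uy'\le y^\top Uy=0$ and $x^\top Uy'=0$. Choose $s$ with $x-sy'\perp\mathbf 1$. The form $U$ is negative on this vector, contradicting Eq. (S10).

**Part II: counting.** Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$ and $M=I+V=2I-U$. The affine dependences form a space of dimension at least $n-d-1$. On it, $PMP$ acts as $2I$ by Eq. (S10). Therefore

$$4(n-d-1)\le\|PMP\|_F^2\le\|MP\|_F^2=\sum_i\Big(1+a_i^2-\frac{(1+s_i)^2}n\Big)\le2n-4 .$$

The last step uses $s_i\ge a_i$ and the convex function $1+a^2-(1+a)^2/n$. For $n>3$, its unique maximum on $[0,1]$ is at $a=1$.

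Thus $n=2d$, and equality forces $a_i=s_i=1$ for all $i$. Each row of $V$ then has exactly one nonzero entry, equal to $1$. These are the distances of a regular cross-polytope. ∎
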